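# Optimal Multiclass Boosting in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting turns any fixed weak multiclass learner into a learner with error rate $O(\log(n)/n)$ on $n$ examples. The logarithm is known to be statistically unnecessary, but the learners that avoid it orient a one-inclusion graph on the whole sample, whose size is not bounded by any fixed polynomial in $n$. We remove the logarithm by a black-box reduction that runs in near-linear time. Given a weak learner with sample size $m$ and advantage $\gamma$, over an arbitrary label space, we obtain the error rate $O(m/(\gamma n))$, which is optimal in all three parameters. For fixed $m$ and $\gamma$, training takes $n\,\mathrm{polylog}(n)$ expected time and a prediction takes $\mathrm{polylog}(n)$ expected time. In particular, the optimal sample complexity of a class of Daniely-Shalev-Shwartz (DS) dimension $d$ is attained with $n^{1+o(1)}$ calls to a learner that sees only $O(d)$ examples at a time. We also settle the pivot shifting question of Hanneke, Moran, and Zhang [2024]: the answer is positive in DS dimension 1 and negative in every larger dimension.

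## 1 Introduction

In multiclass learning, a learner receives independent examples from a distribution over $\mathcal X\times\mathcal Y$, where the label space $\mathcal Y$ may be infinite, and must predict the label of a new feature. Brukhim et al. [2022] proved that a concept class is Probably Approximately Correct (PAC) learnable exactly when its DS dimension $d$ [Daniely and Shalev-Shwartz, 2014] is finite. Hanneke, Moran, and Zhang [2024] improved the error rate to $O(\log(n)/n)$ for fixed $d$. They did so by boosting a learner whose sample size does not depend on $n$, and the remaining logarithm is the number of boosting rounds. They proposed two routes to removing it: one through list learning, and one through an operation called pivot shifting.

The statistical question has since been answered by a third route. Using the polynomial method of Hanneke et al. [2026], Pabbaraju [2026] bounded the density of one-inclusion graphs by the DS dimension, which gives the optimal rate $O(d/n)$. This comes at an algorithmic price. Boosting solves a few problems of constant size. The optimal learner orients the one-inclusion graph of the class on all $n$ points, a graph that can have $n^{\Omega(d)}$ vertices or be infinite.

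The known alternatives do not close this gap. The optimal voting schemes of Hanneke [2016] and Larsen and Ritzert [2022] rely on uniform convergence for the hypotheses being combined, which can fail for learnable multiclass problems. The random-walk implementation of the one-inclusion algorithm by Daskalakis and Golowich [2024] does not attain the optimal rate. The efficient boosters that accept an arbitrary weak learner, from Schapire [1990] and Freund [1995] to the sampled boosting of da Cunha et al. [2024] and Hanneke et al. [2024], all lose at least one logarithm.

In this paper, we show that the optimal rate and the locality of boosting can be had together. We construct a booster with error rate $O(m/(\gamma n))$ and running time $n^{1+o(1)}$, for every fixed weak learner. We assume nothing about the hypotheses that the weak learner outputs. The main step is a nested search which, from $O(m/\gamma)$ mistakes of a classifier, finds a set containing a constant fraction of all its mistakes and almost none of its correct predictions. The search has depth up to $m/\gamma$, but a greedy choice of the nesting order keeps its cost near-linear in $n$. We then turn to the second route and show that it is closed: pivot shifting can be forced to increase the DS dimension.

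We write $[n]:=\{1,\dots,n\}$. For a tuple $\mathbf x$, we write $\mathbf x[i\leftarrow z]$ for the tuple whose $i$-th entry is replaced with $z$. All constants hidden in $O(\cdot)$ are universal, and all functions are assumed to be measurable.

**Outline** Section 1.1 gives the definitions and Section 1.2 states our results. Section 2 constructs the booster, and Section 3 treats pivot shifting. The proofs that are not in the main text are in the appendices.

### 1.1 Multiclass learning and weak learners

The error rate of $h\in\mathcal Y^{\mathcal X}$ under a distribution $\mathcal D$ is $\mathrm{er}_{\mathcal D}(h):=\mathcal D(\{(x,y):h(x)\ne y\})$. The distribution is **realizable** by $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ if $\inf_{c\in\mathcal H}\mathrm{er}_{\mathcal D}(c)=0$.

**Definition 1.1** (Weak learner). *Let $m\in\mathbb N$ and $\gamma\in(0,1/2]$. A possibly randomized learner $\mathcal W$ is an **$(m,\gamma)$-weak learner** for $\mathcal H$ if $\mathbb E_{S\sim\mathcal D^m}[\mathrm{er}_{\mathcal D}(\mathcal W(S))]\le 1/2-\gamma$ for every realizable $\mathcal D$.*

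A **call** to $\mathcal W$ supplies $m$ labeled examples, a random seed, and a feature, and returns a label. The answer may be arbitrary if the examples are not realizable. We charge unit time for a call, for drawing a seed, and for storing or comparing a feature or a label.

**Definition 1.2** (DS dimension, Daniely and Shalev-Shwartz 2014). *A finite nonempty set $C\subseteq\mathcal Y^k$ is a **pseudo-cube** if, for every $v\in C$ and $i\in[k]$, some vector in $C$ differs from $v$ exactly in coordinate $i$. The **DS dimension** $\dim(\mathcal H)$ is the largest $k$ such that the projection of $\mathcal H$ to some $k$ points contains a pseudo-cube.*

Pabbaraju [2026, Corollary 1.1] proved that $O((\dim(\mathcal H)+\log(1/\delta))/\varepsilon)$ examples suffice for error rate $\varepsilon$ with probability $1-\delta$. This matches the lower bound of Hanneke et al. [2024, Theorem 2.5]. Taking $\varepsilon=\delta=1/8$ gives an $(O(\dim(\mathcal H)),1/4)$-weak learner.

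### 1.2 Main results

**Theorem 1.3.** *Let $\mathcal W$ be an $(m,\gamma)$-weak learner for $\mathcal H$, and let $d:=\lceil m/\gamma\rceil$. There is a learner $\mathcal B$, which is given $m$, $\gamma$, and access to $\mathcal W$ but not to $\mathcal H$, such that for every realizable $\mathcal D$ and every $n\in\mathbb N$,*

$$\mathbb E_{S\sim\mathcal D^n}[\mathrm{er}_{\mathcal D}(\mathcal B(S))]=O\Big(\frac{m}{\gamma n}\Big).$$

*Its expected training time is $n\,(d\log 2n)^{O(d^2)}$, and its expected prediction time on a new example from $\mathcal D$ is $(d\log 2n)^{O(d^2)}$.*

The error bound is optimal up to a universal constant, even for learners with unlimited time (Appendix D). The confidence term can be made optimal as well.

**Corollary 1.4.** *In the setting of Theorem 1.3, for every $\delta\in(0,1/2)$ there is a learner with error rate $O((m/\gamma+\log(1/\delta))/n)$ with probability at least $1-\delta$. Its expected time for training, and for each prediction, is $n\,(d\log 2n)^{O(d^2)}\log(1/\delta)$.*

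*In particular, every class with $1\le\dim(\mathcal H)<\infty$ is learned at the rate $O((\dim(\mathcal H)+\log(1/\delta))/n)$ with $n^{1+o(1)}\log(1/\delta)$ expected calls to a learner on $O(\dim(\mathcal H))$ examples.*

Two features of these results should be kept in mind. First, the running time is exponential in $d$. It is $n^{1+o(1)}$ for fixed $d$, which is the regime studied by Hanneke et al. [2024], and more generally for $n\ge 2^{d^3}$. We therefore do not answer the question of Blanc et al. [2024] on obtaining the sample overhead $1/\gamma$ in time polynomial in all parameters. Second, $\mathcal B$ is not a voting classifier. It calls $\mathcal W$ at prediction time, on samples that contain the test feature and deliberately incorrect labels.

Our second result answers Open Question 2 of Hanneke et al. [2024].

**Theorem 1.5** (Informal summary of Theorem 3.2). *Every finite class of DS dimension 1 has a pivot shifting that does not increase its DS dimension. For every $d\ge2$, there is a finite class of DS dimension $d$ whose DS dimension increases under every pivot shifting, in every coordinate.*

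## 2 Boosting via filters

### 2.1 Correcting a classifier

Fix a realizable $\mathcal D$, and choose $c_1,c_2,\ldots\in\mathcal H$ with $\mathrm{er}_{\mathcal D}(c_k)\le2^{-k}$. Let $c(x)$ be the eventual value of $c_k(x)$, wherever this sequence is eventually constant. By the Borel–Cantelli lemma, $y=c(x)$ almost surely. Every distribution on finitely many pairs $(x,c(x))$ is realizable.

Suppose that we hold a classifier $h$. Training $\mathcal W$ on its mistakes gives a classifier $g$ that is correct on half of them in expectation. It remains to decide where to replace $h$ with $g$. In Sections 2.1–2.3 we fix $h$ and $g$, and all points belong to $\mathcal X_0:=\{x:g(x)\ne h(x)\}$.

We call $x$ **positive** if $c(x)=g(x)$ and **negative** if $c(x)=h(x)$. Giving $x$ the sign $+$ or $-$ means labeling it with $g(x)$ or $h(x)$, respectively. We let $P$ and $Q$ denote arbitrary distributions on positives and on negatives. A **filter** is a subset of $\mathcal X_0$, given by a membership test, which should contain most positives and few negatives. The difficulty is that positives are rare: we can afford only $O(d)$ of them.

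For $\mathbf x\in\mathcal X_0^d$ and $\sigma\in\{+,-\}^d$, give $x_i$ the sign $\sigma_i$ and draw $m+1$ indices independently and uniformly from $[d]$. Let $\mathrm{acc}(\mathbf x,\sigma)$ be the probability that $\mathcal W$, trained on the first $m$ of these examples, predicts the label of the last. The next lemma is the standard observation that a learner refutes random labels [Vadhan, 2017, Kothari and Livni, 2018].

**Lemma 2.1.** *For every $\mathbf x\in\mathcal X_0^d$, some $\sigma$ satisfies $\mathrm{acc}(\mathbf x,\sigma)\le1/2+\gamma/2$. If every $x_i$ is positive or negative and $\sigma$ lists the true signs, then $\mathrm{acc}(\mathbf x,\sigma)\ge1/2+\gamma$.*

*Proof.* Draw $\sigma$ uniformly. The test index occurs among the training indices with probability at most $m/d$. If it does not, its sign is independent of the prediction, which is then correct with probability at most $1/2$. So the average accuracy is at most $1/2+m/(2d)\le 1/2+\gamma/2$. The second claim is Definition 1.1. $\square$

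### 2.2 An optimal but slow filter

Lemma 2.1 rules out one sign pattern on every $d$ points. As in Bousquet et al. [2021], we can run the one-inclusion algorithm on the sign vectors that avoid all these patterns.

**Lemma 2.2.** *From $32d$ independent draws from $P$ and $t\ge0$ independent draws from $Q$, one can construct a random filter $L$ with*

$$\mathbb E[P(L)]\ge\frac78\qquad\text{and}\qquad\mathbb E[Q(L)]\le\frac d{t+1}.$$

*The construction and each membership test take time $(d+t)^{O(d)}$.*

The proof is in Appendix A. We can use this filter only when $t$ is polylogarithmic in $n$, so we first need to discard nearly all the negatives by faster means.

### 2.3 A fast filter from nested search

Consider a tuple $\mathbf u$ of $d$ positives. By Lemma 2.1, there is a way to mislabel some of them as negative that makes $\mathcal W$ fail. If we replace all the mislabeled entries with true negatives, $\mathcal W$ succeeds again. So an attempt to replace them while preserving the failure must get stuck somewhere, and at that position a positive does something that almost no negative can do.

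To turn this into a filter, we try the replacements in nested loops. Fix $N\in\mathbb N$ and put

$$A:=(65d)^d,\qquad \zeta:=\frac1{AN}.$$

A **check** of $(\mathbf x,\sigma)$ estimates $\mathrm{acc}(\mathbf x,\sigma)$ from $\lceil8\gamma^{-2}\ln(1/\zeta)\rceil$ independent trials, and accepts if the estimate is below $1/2+3\gamma/4$. By Hoeffding's inequality, it accepts with probability at least $1-\zeta$ when the accuracy is at most $1/2+\gamma/2$. It accepts with probability at most $\zeta$ when the accuracy is at least $1/2+\gamma$.

A **plan** consists of a sign vector $\sigma$, positions $i_1,\dots,i_k\in[d]$ with $0\le k<d$, and budgets $b_1,\dots,b_k\in\{1,2,4,\dots\}$ with $1+\sum_lb_l\le AN$. It defines the following test. The **cost** of a run is the number of checks it makes.

---

**Algorithm 1:** The test $\tau_k$ of a plan

**Input:** A tuple $\mathbf x\in\mathcal X_0^d$ and a source of independent draws from $Q$.

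1. If $k=0$, check $(\mathbf x,\sigma)$ and return the result.
2. Run $\tau_{k-1}(\mathbf x)$. If it rejects, reject.
3. Repeatedly draw $z\sim Q$ and run $\tau_{k-1}(\mathbf x[i_k\leftarrow z])$. Accept as soon as one of these runs accepts. Stop and reject if this step would make more than $b_k$ checks in total.

---

Every draw is immediately followed by a check, so a run makes at most $AN$ checks and $AN$ draws. Step 2 is essential for speed: it lets most candidates of an outer loop be rejected before any expensive inner loop begins.

**Lemma 2.3.** *For every tuple $\mathbf u$ of $d$ positives, there are a plan, with test $\tau$, and a position $j\in[d]$ such that:*

1. *$\tau(\mathbf u)$ accepts with probability at least $31/32$;*
2. *for $z\sim Q$, $\tau(\mathbf u[j\leftarrow z])$ accepts with probability at most $1/N$;*
3. *for $z\sim Q$, the expected cost of $\tau(\mathbf u[j\leftarrow z])$ is at most $A$.*

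*Proof.* By Lemma 2.1, choose $\sigma$ with $\mathrm{acc}(\mathbf u,\sigma)\le1/2+\gamma/2$. The same lemma shows that $I:=\{i:\sigma_i=-\}$ is nonempty. We choose distinct positions in $I$, and their budgets, one at a time.

Suppose that $\tau_k$ has been defined. For each *unused* position $j\in I\setminus\{i_1,\dots,i_k\}$ and each $l\le k$, let $p_j(l)$ be the probability that $\tau_l(\mathbf u[j\leftarrow z])$ accepts, where $z\sim Q$. Define

$$a_j(k):=1+\sum_{l=1}^kp_j(l-1)\,b_l .$$

A run of $\tau_k$ consists of one check followed by the loops of levels $1,\dots,k$. The loop of level $l$ starts only if the initial run of $\tau_{l-1}$ accepts, and it costs at most $b_l$. Hence $a_j(k)$ bounds the expected cost of $\tau_k(\mathbf u[j\leftarrow z])$.

If some unused $j$ has $p_j(k)\le1/N$, we stop and output $\tau_k$ and $j$. Otherwise, we let $i_{k+1}$ be an unused position minimizing $a_j(k)/p_j(k)$, and we let $b_{k+1}$ be the smallest power of two that is at least $32d$ times this minimum.

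*Cost.* By the choice of $i_{k+1}$, every position $j$ that was unused at stage $k$ satisfies

$$b_{k+1}\le64d\,\frac{a_j(k)}{p_j(k)},\qquad\text{and so}\qquad a_j(k+1)=a_j(k)+p_j(k)\,b_{k+1}\le(1+64d)\,a_j(k).\tag{1}$$

Thus $a_j(k)\le(1+64d)^k$ for all unused $j$. If the construction continues after stage $k$, then $p_j(k)>1/N$, and (1) gives $b_{k+1}\le64d(1+64d)^kN$. Summing, we get $1+\sum_{l\le k}b_l\le(1+64d)^kN$. For $k<d$, these bounds give item 3 and the budget constraint of a plan.

*Termination.* By induction on $k$, if $\tau_k(\mathbf x)$ accepts, then a check has accepted a tuple obtained from $\mathbf x$ by replacing all of the positions $i_1,\dots,i_k$ with negatives. Suppose that we reach $k=|I|-1$, and let $j$ be the last unused position. If $\tau_k(\mathbf u[j\leftarrow z])$ accepts, then a check has accepted a tuple whose true signs are $\sigma$. Given the past, each such check accepts with probability at most $\zeta$. Therefore $p_j(k)\le\zeta a_j(k)\le1/N$. So the construction stops with $k<d$, and item 2 holds.

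*Acceptance of $\mathbf u$.* Consider the loop of level $l$ on input $\mathbf u$, without its budget, and put $i=i_l$. Its trials are independent. Each succeeds with probability $p_i(l-1)$ and has expected cost at most $a_i(l-1)$. The expected cost up to the first success is therefore at most $a_i(l-1)/p_i(l-1)\le b_l/(32d)$. By Markov's inequality, the budget is exceeded with probability at most $1/(32d)$. Hence $\tau_k(\mathbf u)$ rejects with probability at most $\zeta+(d-1)/(32d)\le1/32$. $\square$

Cutting off a randomized search at a multiple of its expected cost is a familiar device [Luby et al., 1993]. What matters here is the order of the loops. In an arbitrary order, each level could multiply the cost by a factor close to $N$. In the greedy order, the small probabilities cancel in (1).

The test $x\mapsto\tau(\mathbf u[j\leftarrow x])$ accepts $u_j$, yet it depends on $u_j$ only through the choice of $j$ and of the plan. There are few plans, so we can try them all. Since one positive out of any $d$ is recognized from the others, most positives in a larger sample are recognized. This last step follows the list learner of Brukhim et al. [2022].

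**Lemma 2.4.** *For every $n\in\mathbb N$ there is an integer $\Gamma=(d\log2n)^{O(d)}$ with the following property. From $32d$ independent draws from $P$ and $t\le n$ independent draws from $Q$, one can construct, in time $O(\Gamma n)$, a random filter $L$ with*

$$\mathbb E[P(L)]\ge\frac78\qquad\text{and}\qquad\mathbb E[Q(L)]\le\frac\Gamma{t+1}.$$

*A membership test takes time $O(\Gamma n)$ in the worst case, and expected time $O(\Gamma)$ on an independent draw from $Q$.*

The proof is in Appendix B.

### 2.4 The booster

Among $n$ new negatives, only about $\Gamma$ pass the fast filter. These are few enough for the slow filter.

---

**Algorithm 2:** One round of correction

**Input:** A classifier $h$ and four independent samples $S^1,\dots,S^4\sim\mathcal D^n$.

1. Train $\mathcal W$ on the first $m$ mistakes of $h$ in $S^1$ to obtain $g$. If there are fewer than $m$, return $h$.
2. Take the first $64d$ positives in $S^2$ and split them into two equal batches. If there are fewer than $64d$, return $h$.
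3. Build $L_1$ by Lemma 2.4 from the first batch and all the negatives in $S^3$.
4. Build $L_2$ by Lemma 2.2 from the second batch and the first $\Gamma$ negatives of $S^4$ that lie in $L_1$ (all of them if there are fewer).
5. Return the classifier $h'$ that equals $g$ on $L_1\cap L_2$ and $h$ elsewhere.

---

**Proposition 2.5.** *The output of Algorithm 2 satisfies $\mathbb E[\mathrm{er}_{\mathcal D}(h')]\le\frac58\,\mathrm{er}_{\mathcal D}(h)+\frac{67d}n$.*

The learner $\mathcal B$ repeats Algorithm 2 on fresh samples of geometrically increasing size. Proposition 2.5 and Theorem 1.3 are proved in Appendix C. We do not know whether the exponential dependence on $d$ is necessary.

**Open Question 1.** *For constant $\gamma$, can the error rate $O(m/n)$ be obtained in time polynomial in both $m$ and $n$?*

## 3 DS dimension and pivot shifting

In this section $d$ denotes a DS dimension. For a finite $V\subseteq\mathcal Y^n$, a **line** is a maximal set of vectors in $V$ with the same first $n-1$ coordinates.

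**Definition 3.1** (Pivot shifting, Hanneke et al. 2024). *Fix $a\in\mathcal Y$. A **pivot shifting** of $V$ to $a$ chooses one vector in each line where the last label $a$ does not occur, and changes the last label of that vector to $a$. Pivot shifting in any other coordinate is defined in the same way.*

Hanneke et al. [2024] asked whether every finite class has a pivot shifting that does not increase its DS dimension. They showed that this would bound the average out-degree of one-inclusion graphs by the DS dimension. That bound is now known to hold [Pabbaraju, 2026], but the proposed induction cannot prove it, even if the coordinate is chosen freely.

**Theorem 3.2.**

1. *If $V\subseteq\mathcal Y^n$ is finite, $n\ge 2$, and $\dim(V)=1$, then for every $a\in\mathcal Y$ some pivot shifting to $a$ gives a class of DS dimension at most 1.*
2. *For every $d\ge2$ there is a finite class $V$ with $\dim(V)=d$, on at least $d+2$ coordinates, such that every pivot shifting of $V$ gives a class of DS dimension at least $d+1$. This holds for every coordinate and every pivot $a$, whether or not $a$ occurs in $V$.*

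In the counterexample, the lines are the edges of a complete graph, and a pivot shifting orients these edges. Some vertex must receive $2^d$ edges, and we arrange that any $2^d$ edges at a vertex form a cube on suitable coordinates. The proof is in Appendix E.

## A Proof of Lemma 2.2

We use two classical facts about a set $\mathcal F\subseteq\{+,-\}^\ell$ of VC dimension at most $d-1$. First, $|\mathcal F|\le(\ell+1)^d$ by Sauer's lemma. Second, the graph joining the vectors of $\mathcal F$ at Hamming distance 1 has an orientation with all out-degrees at most $d-1$ [Haussler et al., 1994]. Such an orientation can be found by a maximum-flow computation.

*Construction.* To test a point $x$, arrange $x$ and the $32d+t$ given points in a uniformly random order, and let $\ell:=32d+t+1$. For every $d$-subset $T\subseteq[\ell]$ and every sign pattern on $T$, estimate the accuracy from $O(\gamma^{-2}d\log\ell)$ trials. By Hoeffding's inequality and a union bound, all estimates have error less than $\gamma/4$ with probability at least $1-1/\ell$. Let $\sigma_T$ be a pattern on $T$ with the smallest estimate, and define

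$$\mathcal F:=\{\sigma\in\{+,-\}^\ell:\ \sigma|_T\ne\sigma_T\text{ for every }d\text{-subset }T\}.$$

This class has VC dimension at most $d-1$. Orient its graph as above.

The known signs have two completions at $x$. If both are in $\mathcal F$, predict according to the head of the edge between them. If exactly one is in $\mathcal F$, predict according to it. Otherwise, predict $-$. Put $x$ in $L$ if the prediction is $+$. The permutation and the coins are drawn once and reused for every $x$, so $L$ is a set.

*Error.* Suppose that all $\ell$ points are positive or negative. When the estimates are accurate, Lemma 2.1 shows that each $\sigma_T$ has accuracy less than $1/2+\gamma$, so it is not the true pattern on $T$. The true sign vector then belongs to $\mathcal F$.

The class and its orientation depend only on the ordered points and the coins. Hence, if we hide each of the $\ell$ signs in turn, the expected total number of mistakes is at most $(d-1)+\ell\cdot(1/\ell)=d$.

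If $x\sim P$, then given the ordered points, the position of $x$ is uniform among the $32d+1$ positives. So $x$ is missed with probability at most $d/(32d+1)\le1/8$. If $x\sim Q$, its position is uniform among the $t+1$ negatives, so it is accepted with probability at most $d/(t+1)$.

*Time.* We list $\mathcal F$ by extending prefixes one coordinate at a time, keeping those that avoid all patterns $\sigma_T$ inside the prefix. Sauer's lemma applies to each of these lists. Since $1/\gamma\le d\le\ell$, the total time is $\ell^{O(d)}=(d+t)^{O(d)}$. $\square$

## B Proof of Lemma 2.4

*Construction.* Let $v:=\lfloor t/(33A)\rfloor$. If $v=0$, output $L=\mathcal X_0$. This satisfies the lemma, because we will have $\Gamma\ge33A\ge t+1$. Otherwise, put $N:=32v$. Since $AN+v\le t$, we can set aside $AN$ negatives as a *tape* and $v$ further negatives for *validation*. We also put on the tape the coins for $AN$ checks. Every run of Algorithm 1 reads its draws and coins from the beginning of this tape.

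A *candidate* consists of a plan, a position $j$, and a tuple $\mathbf u$ whose positions other than $j$ are filled with given positives. It accepts $x$ if the test of the plan accepts $\mathbf u[j\leftarrow x]$. Each budget is a power of two that is at most $AN\le n$. So the number of candidates is at most some $B=(d\log2n)^{O(d)}$ that does not depend on $t$.

Run each candidate on the $v$ validation points, stopping if their total cost would exceed $AN$. Keep the candidate if it finishes and rejects all of them. Let $L$ be the set of points accepted by some kept candidate.

*Positives.* Let $x_1,\dots,x_{32d}$ be the given positives, and let $x_0\sim P$ be independent of them. Call an index $r$ *good* if some candidate built from the points with indices other than $r$ has the following three properties, over a fresh tape:

- it accepts $x_r$ with probability at least $31/32$;
- it accepts $z\sim Q$ with probability at most $1/N$;
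- its expected cost on $z\sim Q$ is at most $A$.

By Lemma 2.3, every set of $d$ indices contains a good one. So at most $d-1$ indices are not good. By exchangeability, the index $0$ is good with probability at least $31/32$.

Suppose that it is good, and fix a witnessing candidate. It rejects $x_0$ with probability at most $1/32$. It accepts some validation point with probability at most $v/N=1/32$. By Markov's inequality, its validation cost exceeds $AN=32Av$ with probability at most $1/32$. Adding the four failure probabilities gives $\mathbb P(x_0\notin L)\le1/8$.

*Negatives.* Fix the tape and a candidate, and let $z\sim Q$ be a new point. If the candidate is kept and accepts $z$, then $z$ is the only accepted point among $v+1$ independent draws from $Q$. This has probability at most $1/(v+1)$. Hence

$$\mathbb E[Q(L)]\le\frac B{v+1}\le\frac{33AB}{t+1}.$$

*Time.* Validation makes at most $BAN\le Bn$ checks, and so does any membership test. For the expected time, fix the tape and a candidate again. Let $C_0$ be its cost on $z$, and let $C_1,\dots,C_v$ be its costs on the validation points. We always have $C_0\le AN$. So if the candidate is kept, then $\sum_{r=0}^vC_r\le2AN$. By exchangeability,

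$$\mathbb E[C_0\mathbb 1_{\text{kept}}]\le\mathbb E\big[C_0\mathbb 1_{\sum_rC_r\le2AN}\big]\le\frac{2AN}{v+1}\le64A.$$

A membership test on $z$ thus makes at most $64AB$ checks in expectation. Each check takes time $d^{O(1)}\log2n$, because $1/\zeta=AN\le n$. The lemma follows with $\Gamma$ equal to $64AB$ times an integer upper bound on this time. $\square$

## C Proofs of Proposition 2.5 and Theorem 1.3

If $X\sim\mathrm{Binomial}(n,p)$, then $p\,\mathbb E[1/(X+1)]=(1-(1-p)^{n+1})/(n+1)$. Together with Markov's inequality, this gives, for every $s\in\mathbb N$,

$$p\,\mathbb E\Big[\frac1{X+1}\Big]\le\frac1n\qquad\text{and}\qquad p\,\mathbb P(X<s)\le\frac sn.\tag{2}$$

*Proof of Proposition 2.5.* Let $\varepsilon:=\mathrm{er}_{\mathcal D}(h)$. Once $g$ is fixed, let $\pi$ and $\nu$ be the masses of the positives and the negatives, and let $P$ and $Q$ be the corresponding conditional distributions. Terms with zero mass are omitted. When the algorithm reaches step 5,

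$$\mathrm{er}_{\mathcal D}(h')=\varepsilon-\pi P(L_1\cap L_2)+\nu Q(L_1\cap L_2).$$

We first bound the corrected mass. The distribution $\mathcal D$ conditioned on a mistake of $h$ is realizable. Given that step 1 finds $m$ mistakes, they are independent draws from it, so the conditional expectation of $\pi$ is at least $\varepsilon/2$. By (2), $\varepsilon$ times the probability of stopping in step 1 is at most $m/n$. Given $g$, $\pi$ times the probability of stopping in step 2 is at most $64d/n$. If the algorithm continues, Lemmas 2.2 and 2.4 give $\mathbb E[P(L_1\cap L_2)]\ge3/4$. The expected corrected mass is therefore at least

$$\frac34\Big(\frac12\Big(\varepsilon-\frac mn\Big)-\frac{64d}n\Big)\ge\frac38\varepsilon-\frac{65d}n.$$

We next bound the new mistakes. Condition on $g$ and on passing step 2. The number of negatives in $S^3$ is $\mathrm{Binomial}(n,\nu)$. By Lemma 2.4 and (2), the mass $\nu_1:=\nu Q(L_1)$ satisfies $\mathbb E[\nu_1]\le\Gamma/n$.

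Given $L_1$, the sample $S^4$ contains $X\sim\mathrm{Binomial}(n,\nu_1)$ negatives in $L_1$, and they are independent draws from $Q(\cdot\mid L_1)$. The second batch of positives is independent of $L_1$. Lemma 2.2 and (2) give

$$\mathbb E[\nu Q(L_1\cap L_2)\mid L_1]\le\nu_1\,\mathbb E\Big[\frac d{\min(X,\Gamma)+1}\Big]\le\frac{d\nu_1}\Gamma+\frac dn.$$

The expected mass of new mistakes is thus at most $2d/n$, which completes the proof. $\square$

*Proof of Theorem 1.3.* We may assume $n\ge24$. Let $J\ge0$ be the largest integer with $24(3/2)^J\le n$, so that $(3/2)^J>n/36$. Start from a constant classifier $h_0$. For $j=1,\dots,J$, obtain $h_j$ from $h_{j-1}$ by Algorithm 2, with fresh samples of size $n_j:=\lceil(3/2)^j\rceil$. This uses at most $8\sum_{j=1}^J(3/2)^j\le n$ examples. The output is $h_J$.

We claim that

$$\mathbb E[\mathrm{er}_{\mathcal D}(h_j)]\le16\cdot67d\,(2/3)^j.\tag{3}$$

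This is trivial for $j=0$. The induction step follows from Proposition 2.5, because $\frac58\cdot\frac32\cdot16+1=16$. Taking $j=J$ gives the error rate $O(d/n)=O(m/(\gamma n))$.

For the running time, let $\Delta=(d\log2n)^{O(d^2)}$ be large enough to bound, in every round, both $\Gamma$ and the time of the slow filter on $\Gamma$ negatives. With each stored point we store its two labels, so they are never recomputed.

Consider evaluating $h_j$ on a new example, once the value of $h_{j-1}$ is known. No filter is run outside $\mathcal X_0$. On a negative, the expected time is $O(\Delta)$ by Lemma 2.4. Every other example in $\mathcal X_0$ is a mistake of $h_{j-1}$, and takes time $O(\Delta n_j)$. By (3), the expected additional time is

$$O\big(\Delta+\Delta n_j\,\mathbb E[\mathrm{er}_{\mathcal D}(h_{j-1})]\big)=O(d\Delta).$$

Summing over the rounds, any $h_j$ can be evaluated on a new example in expected time $O(d\Delta\log n)$.

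During training, round $j$ evaluates $h_{j-1}$ and $g$ on at most $4n_j$ new examples. It builds the filters in time $O(\Delta n_j)$, and it tests the negatives of $S^4$ for membership in $L_1$ in expected time $O(\Delta n_j)$. The total expected time is $O(nd\Delta\log n)$. $\square$

## D Proof of Corollary 1.4 and optimality

We use the following result of Aden-Ali et al. [2023, Theorem 2.1]. Consider a loss with values in $[0,1]$ and a predictor that is invariant under permutations of its training sequence. Suppose that its total leave-one-out loss is at most $M$ on every realizable sequence. Then, for $n$ divisible by 4, with probability at least $1-\delta$, the average risk of the predictors trained on the first $t$ examples, over $n/4\le t<n$, is at most $4.82(M+\log(2/\delta))/n$.

*Proof of Corollary 1.4.* We follow the subsampling argument of Hanneke et al. [2024, Theorem 2.6], replacing their exhaustive vote with a sampled one. Let $Cd/n$ be the error bound of Theorem 1.3. On a sequence of length $t\ge2$, let $\bar{\mathcal B}$ draw $\lfloor t/2\rfloor$ entries uniformly with replacement and run $\mathcal B$ on them. On shorter sequences, let it output a constant. We regard its prediction as a distribution over labels, with loss equal to the probability of a mistake. This predictor is permutation invariant.

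Apply Theorem 1.3 to the uniform distribution on a realizable sequence of length $t+1$. A given entry is absent from $\lfloor t/2\rfloor$ draws with probability at least $1/2$. Conditioned on its absence, the draws are uniform on the other entries. So the total leave-one-out loss of $\bar{\mathcal B}$ is at most $2(t+1)Cd/\lfloor t/2\rfloor\le8Cd$.

Round $n$ down to a multiple of 4. With probability at least $1-\delta/2$ over the sample, running $\bar{\mathcal B}$ on a prefix of uniformly random length in $[n/4,n)$ gives expected error rate at most $\bar\varepsilon=O((d+\log(1/\delta))/n)$.

Make $K=O(\log(1/\delta))$ independent such runs and output their plurality vote. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta/2$, at least $3K/4$ of the runs have error rate at most $8\bar\varepsilon$. Whenever the vote errs, at least $K/2$ runs err, and so at least $K/4$ of these accurate runs err. The vote therefore has error rate at most $32\bar\varepsilon$.

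The time bounds follow from Theorem 1.3 and the worst-case bound in Lemma 2.4. The last statement follows by using the weak learner from Section 1.1. $\square$

**Optimality.** We recall the standard memorization example. Let $\gamma\le1/32$, $D:=\lfloor m/(16\gamma)\rfloor$, and $\mathcal H:=\{0,1\}^{[D]}$. Let $\mathcal W$ repeat the labels it has seen and guess uniformly elsewhere.

Under any distribution, the points of mass at least $1/(2D)$ have total mass at least $1/2$. Each of them is seen with probability at least $1-e^{-m/(2D)}\ge m/(4D)$. So $\mathcal W$ has advantage at least $m/(16D)\ge\gamma$. On the other hand, $\mathcal H$ has VC dimension $D\ge2$. Hence for $n\ge D$ every learner has expected error rate $\Omega(D/n)=\Omega(m/(\gamma n))$ on some realizable distribution [Haussler et al., 1994].

## E Proof of Theorem 3.2

*Part 1.* Form the bipartite graph whose vertices are the prefixes $u\in\mathcal Y^{n-1}$ and the last labels $y$ that occur in $V$, with an edge for each $(u,y)\in V$. We claim that it is a forest.

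Suppose that it has a cycle $u_1,y_1,u_2,y_2,\dots$, and choose a coordinate $i$ with $u_1(i)\ne u_2(i)$. Replace each prefix with its $i$-th entry. This gives a closed walk in the bipartite graph of $V|_{(i,n)}$. The walk visits $y_1$ once, between two distinct vertices, and the rest of the walk joins these vertices without passing through $y_1$. So that graph contains a cycle. The edges of this cycle form a pseudo-cube of dimension 2, a contradiction.

Root each tree of the forest at a label vertex, using $a$ as the root of its own tree if it occurs. In each line that does not contain $a$, shift the vector whose last label is the parent of its prefix. In the other lines, the parent is already $a$. After the shifting, a label $y\ne a$ occurs in at most one vector, namely the one whose prefix is the parent of $y$.

A pseudo-cube on coordinates $(i,n)$ would need some last label $y\ne a$ to occur twice, so there is none. The projections that omit coordinate $n$ are unchanged. Hence the DS dimension is at most 1.

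*Part 2.* Consider the complete graph on $R:=2^{d+1}$ vertices. We use its vertices, its edges, and the symbols $0$ and $1$ as distinct labels. A *star* is a set of $2^d$ edges with a common vertex.

We assign a prefix $u(e)$ to each edge $e$, with one block of $d$ coordinates for each star $E$. On that block, the edges of $E$ receive the $2^d$ vectors of $\{0,1\}^d$, and every other edge $e$ receives $(e,\dots,e)$. Each edge lies outside some star, so the prefixes are distinct. Define

$$V_0:=\{(u(e),y):\ e\text{ is an edge and }y\text{ is an endpoint of }e\}.$$

*The DS dimension of $V_0$ is $d$.* Every block contains a cube, so $\dim(V_0)\ge d$. Suppose that a projection to $d+1$ coordinates contains a pseudo-cube $C$. At least $d\ge2$ of these are block coordinates.

No vector of $C$ has an edge label in a block coordinate. Such a label determines the whole prefix, so the vector would have no neighbor in another block coordinate. Hence all block entries in $C$ are binary.

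Fix one of the block coordinates, and let $E$ be its star. Every vector of $C$ comes from an edge in $E$. We now use that a binary pseudo-cube is a full cube.

- If all $d+1$ coordinates are block coordinates, then $C$ has $2^{d+1}$ vectors. This is impossible, since $|E|=2^d$.
- Otherwise, one coordinate is the last one, and it takes at least two values in $C$. For each such value $y$, the vectors of $C$ ending in $y$ form a full $d$-dimensional cube. They come from $2^d$ distinct edges containing $y$, so $y$ is common to all edges of $E$. But $E$ has only one common vertex.

Both cases are contradictory. Fixing coordinates of a larger pseudo-cube gives one of dimension $d+1$, so $\dim(V_0)=d$.

*Every pivot shifting in the last coordinate increases the DS dimension.* The lines of $V_0$ correspond to the edges. After a shifting to $a$, the line of $e$ has two last labels: $a$ and an endpoint $y(e)\ne a$. There are $R(R-1)/2>(2^d-1)R$ edges. So some vertex $y$ equals $y(e)$ for at least $2^d$ edges, and any $2^d$ of them form a star. On the block of this star and the last coordinate, the shifted class contains $\{0,1\}^d\times\{y,a\}$, a cube of dimension $d+1$.

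*All coordinates.* Let $n\ge d+2$ be the number of coordinates of $V_0$. Let $V$ be the union of the $n$ cyclic rotations of $V_0$, written over pairwise disjoint sets of labels. Two vectors that agree in some coordinate belong to the same copy. Hence, in a pseudo-cube of dimension at least 2, the vectors from any one copy that occurs form a pseudo-cube, and so $\dim(V)=d$. For the same reason, every line lies in a single copy.

Each coordinate is the rotated last coordinate of one copy. A pivot shifting of $V$ in that coordinate restricts to a pivot shifting of that copy, and therefore creates a cube of dimension $d+1$. $\square$
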